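Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# THE SPARSITY OF BULAVSKII'S METHOD FOR NONNEGATIVE COLUMNS TAKEN IN RANDOM ORDER

**Abstract.** Fix the costs and the matrix of a linear program with $m$ rows and $n\ge 2m$ columns whose pairwise scalar products are nonnegative, and shuffle the columns once. With high probability, every iterate of Bulavskii's method and every solution of his regularized problem then has $O(m\ln(n/m))$ nonzero components. This holds simultaneously for all right-hand sides, starting points and values of the regularization parameter. In the worst case no order of the columns improves this uniform bound by more than a constant factor, and the sign condition cannot be dropped. The proof rests on a bound for nested chains in families of given Vapnik–Chervonenkis dimension.

Let $A$ be an $m\times n$ matrix with nonzero columns $a_1,\dots,a_n$, and let $Q=\{h\ge0:\ Ah\ge p\}$. Problem I is to minimize $(c,h)$ on $Q$; we consider only those $p$ for which it has a solution. Bulavskii [1] takes the columns in some order $\prec$ and forms the matrix $B$ whose $(j,i)$-th element is $(a_j,a_i)$ for $i\preceq j$ and zero otherwise. For $\sigma>0$ his problem II asks for $h_\sigma\in Q$ with

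$$(c+\sigma Bh_\sigma,\ h-h_\sigma)\ge0\qquad\text{for all }h\in Q. \tag{1}$$

The matrix $B$ is positive definite. By Theorems 1 and 2 of [1], $h_\sigma$ exists, is unique, is bounded in $\sigma$, and solves problem I for all small $\sigma$.

The computation is made of *sweeps*. A sweep starts from a point $v\in R_m$, visits the columns in order, and at column $j$ performs

$$u^{(j)}=\frac{\max\{0,\ (v,a_j)-c^{(j)}\}}{\|a_j\|^2},\qquad v:=v-u^{(j)}a_j. \tag{2}$$

We write $u(v)$ for the resulting vector as a function of the starting point, and call step $j$ *active* if $u^{(j)}>0$. The equality $u=u(v)$ is equivalent to

$$u\ge0,\qquad c+Bu-A^Tv\ge0,\qquad (u,\ c+Bu-A^Tv)=0. \tag{3}$$

Hence, by linear programming duality, $h=h_\sigma$ if and only if for some $v$

$$\sigma h=u(v),\qquad v\ge0,\qquad Ah\ge p,\qquad (v,\ Ah-p)=0. \tag{4}$$

The process of [1] is $h_k=u(v_k)/\sigma$, $v_{k+1}=[v_k+\sigma(p-Ah_k)]_+$, and it is proved there that $h_k\to h_\sigma$. We denote by $\mathbf 1$ the vector of ones and by $e_i$ the unit vectors. Replacing $c$ by $c+\lambda A^T\mathbf 1$ merely translates all sweeps by $\lambda\mathbf 1$.

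A basic solution of problem I uses at most $m$ columns. We ask how many columns $h_\sigma$ uses. If $B$ is replaced by the identity matrix, which is the usual quadratic regularization, the answer can be all $n$. By symmetry this happens, for every $\sigma$, in a transportation problem with equal costs and equal supplies and demands. Quadratic regularization is nevertheless used to obtain sparse transport plans [2], and sharp estimates of its support are known for squared-distance costs and a small parameter [3, 4]. We show that the triangular matrix admits a bound that depends neither on the costs nor on $\sigma$. Our assumption is

$$(a_i,a_j)\ge0\qquad\text{for all }i,j, \tag{5}$$

which holds, in particular, for every nonnegative matrix.

We first treat a combinatorial question. The *traces* of a family of sets $\mathcal F$ on a set $Y$ are the sets $F\cap Y$, $F\in\mathcal F$. The family *shatters* $Y$ if every subset of $Y$ is a trace. We use Pajor's inequality [5]: the number of traces on a finite set $Y$ does not exceed the number of shattered subsets of $Y$.

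When the ground set is ordered, call $S$ a *track* if it consists of the first elements of nonempty members $F_1\supset F_2\supset\dots\supset F_l$ of $\mathcal F$, $l\ge0$. Every subset of a track is a track.

**Lemma.** *Let a family $\mathcal F$ of subsets of $\{1,\dots,n\}$ contain the empty set and shatter no set of more than $d$ elements, where $1\le d\le n/2$. For a uniformly random order put $Z=\sum 4^{-|S|}$, the sum being over all tracks $S$. Then*

$$\mathbf EZ\le (n/d)^{2d}.$$

**Proof.** Choose the integer $K\ge0$ for which $x=n/(2^{K+2}d)$ lies in $[1/2,1)$, and put $q_s=2^{s-K-2}$, $s=0,\dots,K$. We generate the order in stages. At stage $s=1,\dots,K$ each element not yet placed is selected independently with probability $q_s$, and the selected elements are appended in uniformly random order. After stage $K$ the rest are appended in uniformly random order. By symmetry the resulting order is uniform. Let $P_s$ be the ordered set placed in the first $s$ stages, with $P_0=\varnothing$.

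Let $W$ be a set, and let $j_1\prec\dots\prec j_l$ be its elements in $P_s$. Call $W$ *$s$-admissible* if there are members $F_1\supseteq\dots\supseteq F_l\supseteq F$ of $\mathcal F$ such that $j_i$ is the first element of $F_i$ and

$$F\cap P_s=\varnothing,\qquad W\setminus P_s\subseteq F.$$

This property is determined by the first $s$ stages. It is preserved when elements outside $P_s$ are removed from $W$. Put

$$Z_s=\sum_{W\ s\text{-admissible}}4^{-|W\cap P_s|}\,q_s^{\,|W\setminus P_s|}.$$

Every track is $K$-admissible: take for $F$ the largest member of its chain that misses $P_K$, or the empty set if there is none. Since $q_K=1/4$, we have $Z\le Z_K$. Also $Z_0\le(1+q_0)^n\le e^{xd}$. We shall show that

$$\mathbf E(Z_s\mid P_{s-1})\le4^dZ_{s-1}. \tag{6}$$

Fix $P_{s-1}$, let $R$ be its complement, and put $q=q_s$, $X=P_s\setminus P_{s-1}$. For $S\subseteq P_{s-1}$ and $S'\subseteq R$ define

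$$\mathcal G(S,S')=\{F\in\mathcal F:\ F\subseteq R\setminus S',\ \ S\cup S'\cup F\text{ is }(s-1)\text{-admissible}\}.$$

This family does not depend on $X$.

Split an $s$-admissible set $W$ into $S=W\cap P_{s-1}$, $S'=W\cap X$ and $U=W\setminus P_s$, and let $F$ be the last member of its chain. The member that immediately follows the first $|S|$ members misses $P_{s-1}$ and contains $S'\cup F$. Therefore $F\in\mathcal G(S,S')$. Since $F$ contains $U$ and misses $X'=X\setminus S'$, the set $U$ is a trace of $\mathcal G(S,S')$ on $X'\cup U$.

Now fix $S$ and $S'$. The event $S'\subseteq X$ has probability $q^{|S'|}$. The set $X'$ is independent of this event and has the distribution

$$w(Y)=q^{|Y|}(1-q)^{|R\setminus S'|-|Y|},\qquad Y\subseteq R\setminus S'.$$

Thus the mean contribution to $Z_s$ of the sets $W$ with the given $S$, $S'$ is at most

$$4^{-|S|}(q/4)^{|S'|}\sum w(X')\,q^{|U|}.$$

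Here the sum is over disjoint $X',U\subseteq R\setminus S'$ such that $U$ is a trace of $\mathcal G(S,S')$ on $Y=X'\cup U$. We have $w(X')q^{|U|}\le w(Y)$. Grouping the terms by $Y$ and applying Pajor's inequality, we get

$$\sum w(X')\,q^{|U|}\le\sum_Yw(Y)\sum_{T\subseteq Y}1=\sum_Tq^{|T|}\le4^d\sum_T(q/4)^{|T|},$$

where $T$ runs over the sets shattered by $\mathcal G(S,S')$, so that $|T|\le d$.

Each such $T$ lies in a member of $\mathcal G(S,S')$. Consequently $T$ misses $S'$, and $S\cup S'\cup T$ is $(s-1)$-admissible. A set $W'\subseteq R$ can be split into $S'$ and $T$ in $2^{|W'|}$ ways. Summing over $S$ and $S'$ therefore gives

$$\mathbf E(Z_s\mid P_{s-1})\le4^d\sum_{S\cup W'\ (s-1)\text{-admissible}}4^{-|S|}(q/2)^{|W'|}.$$

Since $q/2=q_{s-1}$, this is (6). Finally, $e^x<4\le16x^2$, and so

$$\mathbf EZ\le e^{xd}\,4^{dK}=\left(\frac{e^x}{16x^2}\right)^d\left(\frac nd\right)^{2d}\le\left(\frac nd\right)^{2d}.$$

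The lemma is proved.

The closest earlier result is that of Hanneke [6] for independent samples. If the sets of a decreasing chain avoid the first $t$ sample points and are chosen from those points alone, their mean measure is $O(d/t)$. This gives a logarithmic bound for a single chain that does not look ahead. It does not apply to $h_\sigma$, because the point $v$ in (4) depends on the whole order. Seidel's backward analysis [7] does not apply either, because the current point of a sweep depends on the order of the columns already visited. The $\varepsilon$-net theorem [8], used on initial segments of doubling lengths, covers all chains but bounds the size of a track only by $O(d\ln^2(n/d))$. The lemma covers all chains with one logarithm. For the family of intervals, the longest track is a longest branch of a random binary search tree, whose logarithmic length is classical [9].

Denote by $L$ the largest number of active steps in a sweep, over all starting points $v\in R_m$. It depends only on $A$, $c$ and the order. By (4) and the definition of the process, *all the vectors $h_\sigma$ and $h_k$, for all $p$, $\sigma$, $v_0$ and $k$, have at most $L$ nonzero components.*

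**Theorem 1.** *Fix $A$ and $c$, with $n\ge2m$ and $A$ satisfying (5), and take the columns in uniformly random order. Then*

$$\mathbf EL\le9m\ln\frac nm,\qquad \mathbf P\Big\{L\ge9m\ln\frac nm+t\Big\}\le\Big(\frac45\Big)^t\quad(t\ge0).$$

**Proof.** Let $\mathcal F$ consist of the sets $V(v)=\{j:\ (v,a_j)>c^{(j)}\}$, $v\in R_m$. By (5), a step (2) increases none of the products $(v,a_i)$, so the set $V(v)$ can only shrink during a sweep. After step $j$ it does not contain $j$. Hence the index of an active step is the first element of the current set $V(v)$, and the active steps form a track. At the end of the sweep $V(v)$ is empty, so $\varnothing\in\mathcal F$.

We recall the standard argument that $\mathcal F$ shatters no set $T$ with $|T|>m$. Take a nontrivial relation $\sum_{j\in T}z_ja_j=0$. The number

$$\kappa=\sum_{j\in T}z_j\big[(v,a_j)-c^{(j)}\big]$$

does not depend on $v$. After a change of sign of $z$ we may assume that either $\kappa<0$, or $\kappa=0$ and some $z_j>0$. In both cases $V(v)\cap T=\{j:\ z_j>0\}$ is impossible.

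The lemma thus applies with $d=m$. The subsets of a track of size $L$ contribute $(5/4)^L$ to $Z$, whence

$$(5/4)^L\le Z,\qquad \mathbf EZ\le(n/m)^{2m}. \tag{7}$$

Since $2/\ln(5/4)<9$, the two assertions follow from the inequalities of Jensen and Markov.

**Corollary.** *Suppose that the problem of minimizing $(c,h)$ subject to $Ah=p$, $h\ge0$ has a nonempty bounded feasible set, and $n\ge2m$. It can be rewritten as a problem I of the same size, with the same solutions and a nonnegative matrix. For small $\sigma$ the process, applied to the rewritten problem in random order, converges to an exact solution having on average at most $9m\ln(n/m)$ nonzero components.*

**Proof.** By Gordan's theorem there is a $y$ with $A^Ty>0$. Multiplying the system by an invertible matrix whose rows are all close to $y$, we make $A$ positive. Let $v^*$ be an optimal dual vector of the resulting problem, and choose $\lambda$ with $v^*+\lambda\mathbf 1>0$. This positive vector is dual optimal for problem I with costs $c+\lambda A^T\mathbf 1$. By complementary slackness all solutions of that problem satisfy $Ah=p$, so they are exactly the original solutions. It remains to apply Theorem 1.

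For the transportation problem with $N\ge4$ sources and $N$ destinations, the columns $e_i+e_{N+l}$ need no change. For any costs we obtain $\mathbf EL\le18N\ln(N/2)$, out of $N^2$ cells.

We turn to the sharpness of Theorem 1 and the need for its hypotheses.

**Theorem 2.** *a) Let $m=3r$ and $n=4^kr$, with integers $r\ge1$, $k\ge0$. There are $A\ge0$ and $c$ with the following property. For every order there is a $p$ such that, for all small $\sigma$, the vector $h_\sigma$ has at least $\frac m3\log_4\frac{12n}m$ nonzero components. For one order and one $p$, all $n$ components are nonzero.*

*b) For the $N\times N$ transportation matrix there are costs with $\mathbf EL\ge N\ln(N/e)$.*

*c) Let $a$, $a'$ be noncollinear vectors with $(a,a')<0$, and let $A$ consist of $n/2$ copies of each. There are $c$ and $p$ such that, for small $\sigma$ and a random order, $h_\sigma$ has on average at least $n/2$ nonzero components.*

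**Proof.** a) It suffices to treat $r=1$ and then take $r$ diagonal blocks. Put $a_j=(1,\varepsilon j,\varepsilon j^2)$ for $j=1,\dots,n$, and $c=A^T\mathbf 1$. For $x\in\{1,\dots,n\}$ put $z=(n^2-x^2,\ 2x/\varepsilon,\ -1/\varepsilon)$, so that

$$b_j=(z,a_j)=n^2-(j-x)^2>0.$$

The vector $h=u(\mathbf 1+\sigma z)/\sigma$ does not depend on $\sigma$, since

$$\|a_j\|^2h^{(j)}=\max\Big\{0,\ b_j-\sum_{i\prec j}(a_i,a_j)h^{(i)}\Big\}.$$

For $p=Ah$ and small $\sigma$, conditions (4) hold and $h_\sigma=h$. As $\varepsilon\to0$, all the products $(a_i,a_j)$ tend to $1$, and $\sum_{i\preceq j}h^{(i)}$ tends to $\max_{i\preceq j}b_i$. Call $j$ a *record* if it is strictly nearer to $x$ than all its predecessors. We can then fix $\varepsilon>0$ so that, for every order and every $x$, all records have $h^{(j)}>0$. In the increasing order with $x=n$, every $j$ is a record.

For an arbitrary order we construct intervals of integers $\{1,\dots,n\}=J_k\supset\dots\supset J_0=\{x\}$ with $|J_l|=4^l$. Let $y_l$ be the first element of $J_l$ in the given order. If $l\ge1$, at least $2\cdot4^{l-1}$ elements of $J_l$ lie on one side of $y_l$. Let $J_{l-1}$ consist of the $4^{l-1}$ of them nearest to $y_l$. Every integer within distance $|x-y_l|$ of $x$ lies in $J_l$, so $y_l$ is a record. This gives $k+1=\log_4(12n/m)$ distinct records.

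b) Fix the order, let $c^{(j)}=-\xi_j$ with independent exponential variables $\xi_j$ of mean $1$, and sweep from the origin. Before step $j$ the point $v\le0$ is independent of $\xi_j$. The step lowers $(\mathbf 1,v)$ by $\max\{0,\ \xi_j+(v,a_j)\}$. The conditional mean of this quantity and the conditional probability that it is positive both equal $e^{(v,a_j)}$. Hence the mean number of active steps is $-\mathbf E(\mathbf 1,\bar v)$, where $\bar v$ is the final point.

Since $V(\bar v)$ is empty, $-(\mathbf 1,\bar v)$ is at least the sum of the $\xi_j$ over any assignment of sources to destinations. Give each source in turn the free destination with the largest $\xi_j$. The mean of this sum is

$$\sum_{l=1}^N\Big(1+\frac12+\dots+\frac1l\Big)\ge\ln N!\ge N\ln(N/e).$$

Averaging over the orders, we find fixed costs for which the bound holds. They can be made positive by adding $\lambda A^T\mathbf 1$.

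c) Put $c=A^T\mathbf 1$ and $p=a+a'$. The solutions of problem I satisfy $Ah=p$, so for small $\sigma$ the sweep in (4) has active steps of both kinds. Divide the order into maximal runs of equal columns. The first active step opens the first or the second run, and the second active step opens the run after it. Each active step from the second onward starts on the boundary of the other constraint and, since $(a,a')<0$, makes that constraint violated. Thus every run except possibly the first contains an active step. The mean number of runs is $n/2+1$, which completes the proof.

The lemma also controls the dependence of $h_\sigma$ on $\sigma$. Let $\nu(p)$ be the least number of intervals that cover the half-line $\sigma>0$ and on each of which $\sigma h_\sigma$ is an affine function of $\sigma$. Exponentially long regularization paths were constructed in [10, 11] in growing dimension. For problem II they already occur with three rows, whereas a random order makes the length polynomial in $n$ for fixed $m$. Our example iterates the tent map, a device familiar from neural networks [12].

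**Theorem 3.** *a) Under the conditions of Theorem 1, for $0<\delta<1$, with probability at least $1-\delta$ we have $\nu(p)\le\delta^{-8}(n/m)^{16m}$ for all $p$.*

*b) For $m=3$ and $n=6k+3$ there are a matrix of zeros and ones, costs and an order for which $\nu(\mathbf 1)\ge2^k$.*

**Proof.** a) Let $S$ be the set of active steps of some sweep, and let $I$ be a set of rows. Consider the triples $(\sigma,u,v)$ with

$$\sigma>0,\qquad u\ge0,\qquad v\ge0,\qquad A^Tv\le c+Bu,\qquad Au\ge\sigma p,$$

in which $u$ vanishes outside $S$, $v$ vanishes outside $I$, and the last two inequalities are equalities on $S$ and on $I$ respectively. These triples form a convex set, and by (3) and (4) each of them has $u=\sigma h_\sigma$. The projection of this set to the $\sigma$-axis is therefore an interval over which $\sigma h_\sigma$ has a convex graph, that is, is affine. As $S$ and $I$ vary, these intervals cover the half-line.

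By (7) and the inequality $4<(5/4)^{6.5}$, the number of sets $S$ is at most $4^LZ\le Z^{7.5}$. With probability at least $1-\delta$ we have $Z\le\delta^{-1}(n/m)^{2m}$. The number of sets $I$ is $2^m\le(n/m)^m$, and a) follows.

The existence of this finite cover does not require (5). It also supplies a proof, omitted in [1], of the exactness for small $\sigma$ used above. Near zero $\sigma h_\sigma$ is affine and $h_\sigma$ is bounded, so $h_\sigma$ is constant there, and one may let $\sigma\to0$ in (1).

b) We follow the sweeps from the points $(t,t,t)$, $|t|\le1$, choosing the columns and their costs one after another. Call a step *forced* if its cost is chosen so low that it is active for all $t$. Up to a constant vector, a forced step is the orthogonal projection along its column.

Suppose that the first coordinate of the current point is a constant plus $\eta x$, where $\eta>0$ and $x=x(t)\in[-1,1]$. Initially $\eta=1$ and $x=t$. Forced steps with the columns $e_2$, $e_3$, $e_1+e_2$ bring the point to

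$$o+\tfrac\eta2\,(x,-x,0),$$

where $o$ does not depend on $t$. Next take the columns $e_1$ and $e_2$ with costs $o^{(1)}$ and $o^{(2)}$. The first is active exactly when $x>0$, and the second exactly when $x<0$. After them the sum of the coordinates is a constant minus $\eta|x|/2$. A forced step with the column $\mathbf 1$ now makes the third coordinate a constant plus $\frac\eta{12}(2|x|-1)$.

These six steps restore the initial situation, with the first and third coordinates exchanged and $x$ replaced by $2|x|-1$. Perform them $k$ times. The map $x\mapsto2|x|-1$ sends each half of $[-1,1]$ onto $[-1,1]$. Hence each of the $2^k$ sequences of signs occurs on an open interval of values of $t$, and different sequences give different sets of active steps.

Finish with forced steps $e_1,e_2,e_3$ of cost $-\lambda$, where $\lambda>1$ is large, and replace $c$ by $c+\lambda A^T\mathbf 1$. For $\sigma=\lambda+t$ the sweep from $\sigma\mathbf 1$ now ends at the origin. In particular $V(0)$ is empty, so $c\ge0$ and problem I with $p=\mathbf 1$ is solvable. Since $Au(\sigma\mathbf 1)=\sigma\mathbf 1$, conditions (4) give $\sigma h_\sigma=u(\sigma\mathbf 1)$. A nonnegative affine vector function has constant support in the interior of an interval, and therefore $\nu(\mathbf 1)\ge2^k$. The theorem is proved.

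Thus, under condition (5), one random permutation of the columns keeps every iterate within a logarithmic factor of the sparsity of a basic solution, and in the worst case no order removes this factor. The constants $9$ and $16$ are not claimed to be the best. We have not estimated the rate of convergence, which the change of rows in the corollary may affect.

## CITED LITERATURE

1. V. A. Bulavskii, An iterative method for solving a linear programming problem, *DAN* (1961).
2. M. Blondel, V. Seguy, A. Rolet, Smooth and sparse optimal transport, *Proc. AISTATS* (2018).
3. J. Wiesel, X. Xu, Sparsity of quadratically regularized optimal transport: bounds on concentration and bias, arXiv:2410.03425 (2024).
4. A. González-Sanz, M. Nutz, Geometry and convergence of quadratically regularized optimal transport I, arXiv:2609.20400 (2026).
5. A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, 1985.
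6. S. Hanneke, Refined error bounds for several learning algorithms, *J. Mach. Learn. Res.*, **17**, No. 135 (2016).
7. R. Seidel, *Discrete Comput. Geom.*, **6**, 423 (1991).
8. D. Haussler, E. Welzl, *Discrete Comput. Geom.*, **2**, 127 (1987).
9. L. Devroye, *J. ACM*, **33**, 489 (1986).
10. B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, arXiv:0903.4817 (2009).
11. J. Mairal, B. Yu, Complexity analysis of the Lasso regularization path, arXiv:1205.0079 (2012).
12. M. Telgarsky, Benefits of depth in neural networks, *Proc. COLT* (2016).
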